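\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tb}{\tilde{b}}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp prior-free inequalities \\ for SMML estimators of a normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strict minimum message length (SMML) estimator cannot be improved by merging regions, and this gives an inequality for each finite set of its assertions. We prove a converse for a normal mean with identity covariance. Any finite set of weighted points in $\R^d$ which obeys the merging inequalities is approximated arbitrarily well by some of the assertions and (renormalized) coding probabilities of an SMML estimator in dimension $d+1$, for a suitable smooth prior. Dimension $d$ suffices for points in convex position. A version of this holds for all exponential families with uniform two-sided Gaussian bounds. For the normal mean, we deduce that the best prior-free lower bound on the distance between two assertions is $\sqrt{8\log 2}$ in every dimension, and that the largest number of assertions in a ball of radius $R$, over all priors and dimensions, is asymptotic to $e^{-1}R^2e^{R^2/2}$. We also prove the corresponding converse for local minima of the code-length. Their assertions can be arbitrarily close, so Dowty's second-variation method cannot give any prior-free separation.
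\end{abstract}

\section{Introduction}

Minimum message length inference describes data by a two-part code, which first names a parameter value (an assertion) and then encodes the data using that value \cite{wallace}. A strict minimum message length (SMML) estimator is a code of this kind with the least expected length. These estimators are hard to compute \cite{farr}, so much of what is known about them takes the form of necessary conditions.

Three such conditions are due to Wallace \cite[pp.~155--156]{wallace}. For exponential families, one of them says that the regions of the estimator are convex polytopes. Dowty \cite{dowty} rederived this for continuous data by deforming the partition, and Makalic and Schmidt \cite{makalic} have since treated countable data. From the second variation, Dowty also obtained lower bounds on the distance between neighbouring assertions, in terms of integrals over their common face \cite[Lemma 6]{dowty}. For a normal mean with a flat prior and a lattice of assertions, his bound is $v-\sqrt{v^2-4}\le 2$, where $v$ is the ratio of a region's volume to the area of the face \cite[Corollary 7]{dowty}. Another necessary condition, familiar from entropy-constrained vector quantization \cite{chou,garrido}, is that merging regions should not shorten the code. For a normal mean with identity covariance, this says that
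\begin{equation}\label{E:intro}
\mbox{entropy}\ \le\ \tfrac12\times\mbox{total variance}
\end{equation}
for every finite set of assertions, weighted in proportion to their coding probabilities. We know of no earlier converse to these conditions.

This paper determines how far such bounds can be improved if they are to hold for all priors. For a normal mean, we show that every closed condition on finitely many assertions and the ratios of their coding probabilities, valid for all priors and all dimensions, follows from (\ref{E:intro}). The difficulty is that the marginal density of the data is a mixture of unit normals, so it can never resemble a collection of point masses. We get around this by using heavy, distant lumps of prior mass as rigid walls. The assertions of interest then have a very small total coding probability, so our results concern the worst case.

Section \ref{S:review} sets up the problem and records the necessary conditions. Section \ref{S:walls} builds the walls, with the main estimate proved in Appendix \ref{S:proofs}. Section \ref{S:main} proves the converse, for both global and local minima and for a class of exponential families which includes the normal. Section \ref{S:sharp} derives sharp bounds for the normal mean, Section \ref{S:limits} describes the limits of the converse and Section \ref{S:summary} is a summary.

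\section{SMML estimators and the merging inequalities}
\label{S:review}

Let $f(x|\theta)=\exp(x\cdot\theta-\psi(\theta))h(x)$ be an exponential family with $x,\theta\in\R^d$ and with $h$ continuous and positive, and let $\mu=\nabla\psi$ be its mean. We say the family is of \emph{normal type} if there is a constant $A\ge1$ so that, for all $x$ and $\theta$,
\begin{equation}\label{E:type}
A^{-1}e^{-A\|x-\mu(\theta)\|^2}\le f(x|\theta)\le Ae^{-\|x-\mu(\theta)\|^2/A}.
\end{equation}
The \emph{normal family} $N_d(\theta,I)$ is the basic example. So is any family in which the ratio of $h$ to a normal density lies between two positive constants. We assume (\ref{E:type}) throughout. It confines the eigenvalues of the covariance matrix $\mathrm{Hess}(\psi)$ between two positive constants, so $\mu$ is a bi-Lipschitz bijection of $\R^d$. It also gives a constant $A'$ which bounds the density of $e\cdot X$ for every unit vector $e$ and every $\theta$, where $X\sim f(\cdot|\theta)$.

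Write $f_z$ for the member of the family with mean $z$, and let
$$K(y,z)=\log\frac{f_y(y)}{f_z(y)}.$$
This is the Kullback--Leibler divergence of $f_y$ from $f_z$. It is comparable to $\|y-z\|^2$, and it equals $\frac12\|y-z\|^2$ for the normal family. Given points $z_i$, positive weights $p_i$ and a finite non-empty set $S$ of indices, put $p_S=\sum_{i\in S}p_i$ and $z_S=p_S^{-1}\sum_{i\in S}p_iz_i$. Because $K(y,z)-K(y,z_S)$ is affine in $y$, we have the standard identity \cite{banerjee}
\begin{equation}\label{E:bregman}
\sum_{i\in S}p_iK(z_i,z)=\sum_{i\in S}p_iK(z_i,z_S)+p_SK(z_S,z).
\end{equation}

Let $\pi$ be a prior whose marginal density $r(x)=\int\pi(\theta)f(x|\theta)\,d\theta$ has a finite second moment. An \emph{estimator with $n$ regions}, where $1\le n\le\infty$, consists of a partition of $\R^d$ into sets $U_i$ of positive measure, assertions $\htheta_i\in\R^d$ and coding probabilities $q_i>0$ which sum to $1$. We write $\hmu_i=\mu(\htheta_i)$. The estimator is \emph{SMML} if it minimizes
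$$I_1=-\sum_i\int_{U_i}r(x)\log\big(q_if(x|\htheta_i)\big)\,dx$$
among estimators with $n$ regions. Splitting small pieces off a region changes $I_1$ by as little as we like, so an SMML estimator is also at least as good as any estimator with fewer regions (compare \cite[Remark 2]{dowty1}).

Every estimator satisfies $I_1\ge I_1^*(q,\htheta)$, where
$$I_1^*(q,\htheta)=-\int r(x)\log\max_i q_if(x|\htheta_i)\,dx.$$
We call an estimator with finitely many regions \emph{locally optimal} if equality holds and $(q,\htheta)$ is a local minimum of $I_1^*$. The next lemma restates Wallace's conditions.

\begin{lemma}\label{L:basic}
An SMML estimator with $n$ regions has $I_1=I_1^*$ and minimizes $I_1^*$ among all $(q,\htheta)$ with at most $n$ terms. For an SMML or locally optimal estimator,
\begin{equation}\label{E:centroid}
q_i=\int_{U_i}r\,dx,\qquad \hmu_i=\frac1{q_i}\int_{U_i}xr\,dx,
\end{equation}
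and $U_i$ lies, up to a null set, in the closed convex set $V_i$ on which $q_if(x|\htheta_i)\ge q_jf(x|\htheta_j)$ for all $j$.
\end{lemma}

\begin{proof}
Given $(q,\htheta)$, send each $x$ to a maximizing index, discard null regions and renormalize $q$. The resulting estimator has $I_1\le I_1^*(q,\htheta)$, which proves the first sentence. The equality $I_1=I_1^*$ forces $U_i\subseteq V_i$ up to a null set. For a fixed partition, $I_1$ is convex in $(q,\htheta)$ and its only minimum is (\ref{E:centroid}). It is an upper bound for $I_1^*$ which is attained at the given estimator, so that estimator is a local minimum of it, and (\ref{E:centroid}) follows.
\end{proof}

\begin{remark}\label{R:local}
Deform the partition of a locally optimal estimator as in \cite[\S3]{dowty}, and define $q(t)$ and $\htheta(t)$ by (\ref{E:centroid}). Then $I_1(t)\ge I_1^*(q(t),\htheta(t))\ge I_1(0)$ for small $t$. So $\dot I_1=0$ and $\ddot I_1\ge0$, and the inequalities of \cite[Lemma 6]{dowty} hold for every locally optimal estimator.
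\end{remark}

A \emph{configuration} consists of distinct points $z_1,\ldots,z_m\in\R^d$ and positive weights $p_1,\ldots,p_m$ which sum to $1$. Its \emph{merging inequalities} are
\begin{equation}\label{E:M}
\sigma_z(S):=\sum_{i\in S}p_i\left(K(z_i,z_S)-\log\frac{p_S}{p_i}\right)\ge0\qquad\mbox{whenever }|S|\ge2.\tag{M}
\end{equation}
For the normal family, these are (\ref{E:intro}). Note that $\sigma_z(S)=0$ if $|S|=1$. The \emph{local inequalities} are
\begin{equation}\label{E:L}
K(z_i,z_j)\ge\log\frac{p_j}{p_i}\qquad\mbox{whenever }i\ne j.\tag{L}
\end{equation}
Neither system is affected by rescaling the weights.

\begin{lemma}\label{L:necessary}
Take $z_i=\hmu_i$ and $p_i=q_i$ for finitely many regions of an estimator. If the estimator is SMML then (\ref{E:M}) and (\ref{E:L}) hold. If it is locally optimal then (\ref{E:L}) holds.
\end{lemma}

\begin{proof}
By Lemma \ref{L:basic}, $\hmu_i\in V_i$, and this gives (\ref{E:L}). Now replace the regions indexed by $S$ by their union, with coding probability $p_S$ and assertion $\mu^{-1}(z_S)$. Since $\log(f_{z_i}/f_{z_S})$ is affine, (\ref{E:centroid}) shows that $I_1$ changes by exactly $\sigma_z(S)$.
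\end{proof}

\section{Walls in the data space}
\label{S:walls}

It will help to drop the normalizations. A \emph{codebook} $\cG$ is a finite or countable family of functions $g=w_gf(\cdot|\theta_g)$ with $w_g>0$ and finite total weight $W(\cG)=\sum_gw_g$. We write $G$ for the pointwise maximum of its members. For an integrable function $\rho\ge0$ with a finite second moment, let
$$J_\rho(\cG)=W(\cG)-\int\rho\log G\,dx.$$
If $\rho=Tr$ for a constant $T$, and the weights are $Wq_i$, then
\begin{equation}\label{E:JI}
J_\rho(\cG)=W-T\log W+TI_1^*(q,\theta).
\end{equation}
So an SMML estimator with $n$ regions gives a codebook, with weights $Tq_i$, which minimizes $J_\rho$ among codebooks with at most $n$ members. Conversely, suppose each member of a finite codebook is the only maximum on some set of positive measure. If the codebook is a global (respectively, local) minimum of $J_\rho$ then it gives an SMML (respectively, locally optimal) estimator.

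\begin{lemma}\label{L:exist}
For finite $n$, $J_\rho$ attains its minimum over the codebooks with at most $n$ members. Each member of a minimizer is the only maximum on a set of positive measure.
\end{lemma}

\begin{proof}
We have $G\le AW$, so $W$ is bounded along a minimizing sequence. Pass to a subsequence along which each member converges pointwise, either to a function of the same form or, by (\ref{E:type}), to $0$. By Fatou's lemma, the non-zero limits form a minimizer. A member without the stated property could be deleted, which would reduce $J_\rho$.
\end{proof}

The next lemma limits the benefit which one member can gain by taking data away from another member that already fits those data exactly. We write $\log_+$ for the positive part of $\log$.

\begin{lemma}\label{L:rigid}
If $g=w_gf(\cdot|\theta_g)$ and $b=w_bf(\cdot|\theta_b)$ then
$$\int b\log_+(g/b)\,dx\le w_g\min\left(\frac1e,\ \frac{A'}{\|\theta_g-\theta_b\|}\right).$$
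\end{lemma}

\begin{proof}
Let $\kappa(u)=\max(u,0)e^{-u}$, so that $\kappa\le1/e$ and $\int\kappa\,du=1$. The left-hand side is $w_g\E\,\kappa(u(X))$, where $X\sim f(\cdot|\theta_g)$ and $u=\log(g/b)$. The function $u$ is affine with gradient $\theta_g-\theta_b$, so the density of $u(X)$ is at most $A'/\|\theta_g-\theta_b\|$.
\end{proof}

Now fix a bounded convex polytope with non-empty interior,
$$P=\{x\in\R^d\mid \ell_j(x)\le0\mbox{ for }j=1,\ldots,k\},\qquad \ell_j(x)=\nu_j\cdot x-c_j,$$
where the $\nu_j$ are distinct unit vectors. Also fix a finite codebook $\cZ$ and a bounded, integrable function $s\ge0$ with a finite second moment.

Let $L$ be large, and put $B=e^{L^2}$ and $\tau=e^{-L^2}$. Choose $t_j>0$ with $\psi(t_j\nu_j)-t_jc_j=L^2$. The bounds on $\mathrm{Hess}(\psi)$ show that $t_j$ exists and has exact order $L$. Define
\begin{equation}\label{E:walls}
b_j=Bf(\cdot|t_j\nu_j)=he^{t_j\ell_j},\qquad \rho(x)=s(x)+e^{\tau\|x\|^2/2}\sum_{j=1}^kb_j(x),
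\end{equation}
and let $\cB=\{b_1,\ldots,b_k\}$. The function $b_j$ is tiny on one side of the $j$th facet of $P$ and huge on the other. The factor $e^{\tau\|x\|^2/2}$ is only there to give the prior a density.

Call a quantity \emph{negligible} if it is $O(e^{-cL^2})$ for some $c>0$. The following lemma says that a good codebook spends $k$ members on the walls, and that its other members behave as if the data were drawn from $s$ restricted to $P$. All estimates are for $L\to\infty$ with $P$, $\cZ$ and $s$ fixed, and they are uniform in $\cG$.

\begin{lemma}\label{L:wall}
Let $\cG$ be a codebook with $J_\rho(\cG)\le J_\rho(\cB\cup\cZ)$, and let $L$ be large.

\noindent(a) $\cG$ has distinct members $\tb_1,\ldots,\tb_k$ so that the affine functions $\log(\tb_j/b_j)$ have negligible coefficients.

\noindent(b) Suppose also that $J_\rho(\cG)\le J_\rho(\{\tb_1,\ldots,\tb_k\}\cup\cZ)$. Call $g\in\cG$ \emph{inner} if $\|\theta_g\|\le\sqrt L$, and let $W_0$ be the total weight of the inner members. Then
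\begin{equation}\label{E:wall}
W_0-\int_Ps\log G\,dx\le J_{s1_P}(\cZ)+o(1).
\end{equation}
The maximum of the remaining members is at most $2\max_Ph$ on $P$, and it tends to $0$ uniformly on compact subsets of the interior of $P$.
\end{lemma}

\begin{proof}
See Appendix \ref{S:proofs}.
\end{proof}

\section{The configurations of an SMML estimator}
\label{S:main}

An estimator \emph{contains a configuration to within $\epsilon$} if $m$ of its regions can be numbered $1,\ldots,m$ so that
$$\|\hmu_i-z_i\|\le\epsilon\quad\mbox{and}\quad\left|\frac{q_i}{q_1+\ldots+q_m}-p_i\right|\le\epsilon\qquad\mbox{for }i=1,\ldots,m.$$
A configuration is in \emph{convex position} if none of its points lies in the convex hull of the others. The following is our main result.

\begin{theorem}\label{T:main}
Fix a family of normal type on $\R^d$, a configuration in convex position in $\R^d$ and $\epsilon>0$.

\noindent(a) Suppose (\ref{E:M}) holds with strict inequalities. Then there are a smooth, positive prior and an integer $n_0$ so that an SMML estimator with $n_0$ regions exists, and every SMML estimator with $n$ regions, $n_0\le n\le\infty$, contains the configuration to within $\epsilon$.

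\noindent(b) Suppose (\ref{E:L}) holds with strict inequalities. Then there is a smooth, positive prior for which some locally optimal estimator contains the configuration to within $\epsilon$.
\end{theorem}

\begin{proof}
Choose $P$ as in Section \ref{S:walls} so that every $z_i$ is a vertex. We can take the convex hull of the points, adding a cube in the orthogonal directions (with a vertex at $0$) if the hull has empty interior. Choose $v_i$ so that $z_i$ is the only maximizer of $v_i\cdot x$ on $P$. For $M>0$, let
$$s_i(x)=C_ih(x)\exp\left(Mv_i\cdot x+\frac{\|x\|^2}{2A}\right),\qquad s=\sum_{i=1}^ms_i,\qquad\cZ=\{p_1f_{z_1},\ldots,p_mf_{z_m}\},$$
where $C_i$ is chosen so that $\int_Ps_i\,dx=p_i$. By (\ref{E:type}), $s$ is bounded and has Gaussian tails. Define $\rho$ by (\ref{E:walls}) and put $T=\int\rho\,dx$. We will choose a small $\delta>0$, then a large $M$ and then a large $L$.

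\emph{Claim 1: $\rho/T$ is the marginal density of a smooth, positive prior.}
If $\phi$ is the density of $N_d(u,tI)$ then
$$h(x)e^{u\cdot x+t\|x\|^2/2}=\int f(x|\theta)\,e^{\psi(\theta)}\phi(\theta)\,d\theta.$$
The function $\rho$ is a positive combination of functions of this form. So it is a mixture of the family with a smooth, positive mixing density, whose integral is $T<\infty$ by Tonelli's theorem.

In Claims 2 and 3, $\cG$ is any codebook which satisfies both hypotheses of Lemma \ref{L:wall}. For $y=(y_1,\ldots,y_m)\in P^m$, put
$$F(y)=W_0-\sum_ip_i\log G(y_i),\qquad F_0(y)=1-\sum_ip_i\log\big(p_if_{y_i}(y_i)\big).$$

\emph{Claim 2: There is a function $\omega(\delta)\to0$ with the following property. For suitable $M$ and all large $L$, there is $y\in P^m$ so that $\|y_i-z_i\|\le\delta$, $F(y)\le F_0(y)+\omega(\delta)$, and only inner members attain the maximum $G(y_i)$.}
Let $Y_1,\ldots,Y_m$ be independent, where $Y_i$ has density $s_i1_P/p_i$. As $M\to\infty$, $Y_i\to z_i$ in probability, so
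$$J_{s1_P}(\cZ)\le1-\sum_ip_i\E\log\big(p_if_{z_i}(Y_i)\big)\longrightarrow F_0(z).$$
Fix $M$ so that $J_{s1_P}(\cZ)\le F_0(z)+\delta$ and so that, with probability more than $1-\delta$, $\|Y_i-z_i\|\le\delta$ for all $i$. The latter event contains a compact set $\Omega\subseteq(\mathrm{int}\,P)^m$ of probability at least $1-\delta$. By (\ref{E:wall}), $\E F(Y)\le F_0(z)+2\delta$ for large $L$.

Let $C=\log\max(A,2\max_Ph)$. Inner members are at most $AW_0$, so Lemma \ref{L:wall}(b) gives $W_0-\log G\ge-C$ on $P$. Hence $F+C\ge0$, and some $y\in\Omega$ satisfies
$$F(y)+C\le\frac{F_0(z)+C+2\delta}{1-\delta}.$$
Since $F_0$ is continuous and $C$ does not depend on $\delta$, $M$ or $L$, this gives $\omega$. Also $-p_i\log G(y_i)\le F(y)+C$, so $G(y_i)$ is bounded below by a positive constant. The members which are not inner tend to $0$ uniformly on the projections of $\Omega$, so they do not attain the maximum when $L$ is large.

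For each $i$, choose a member which attains $G(y_i)$. Partition $\{1,\ldots,m\}$ into classes $S$ according to the member chosen, and write that member as $w_Sf_{\zeta_S}$.

\emph{Claim 3: With $D(a,b)=a\log(a/b)-a+b\ge0$, we have}
\begin{equation}\label{E:stable}
\sum_S\big[\sigma_y(S)+D(p_S,w_S)+p_SK(y_S,\zeta_S)\big]\le\omega(\delta).
\end{equation}
Since $W_0\ge\sum_Sw_S$,
$$F(y)-F_0(y)\ge\sum_S\Big[w_S-p_S+\sum_{i\in S}p_i\Big(\log\frac{p_i}{w_S}+K(y_i,\zeta_S)\Big)\Big].$$
By (\ref{E:bregman}), the right-hand side is the sum in (\ref{E:stable}), so the claim follows from Claim 2.

If every class is a singleton then (\ref{E:stable}) shows that $\cG$ has $m$ distinct inner members $w_if_{\zeta_i}$ with
\begin{equation}\label{E:close}
(w_i,\zeta_i)\to(p_i,z_i)\quad\mbox{as }\delta\to0,
\end{equation}
uniformly in $\cG$.

\emph{Claim 4: Part (a) holds.}
Let $n_0=k+m$, and let $\cG$ minimize $J_\rho$ among codebooks with at most $n$ members, where $n_0\le n\le\infty$. Both comparison codebooks in Lemma \ref{L:wall} have $n_0$ members, so its hypotheses hold. Because (\ref{E:M}) is strict, for small $\delta$ we have $\sigma_y(S)>\omega(\delta)$ whenever $|S|\ge2$. So (\ref{E:stable}) forces every class to be a singleton, and (\ref{E:close}) holds. By (\ref{E:JI}), this applies to every SMML estimator with $n$ regions. For $n=n_0$, a minimizer exists by Lemma \ref{L:exist}. We have found $k+m$ distinct members of it, so it gives an SMML estimator with exactly $n_0$ regions.

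\emph{Claim 5: Part (b) holds.}
Consider the codebooks
$$\{b_1e^{u_1},\ldots,b_ke^{u_k},\ w_1f_{\zeta_1},\ldots,w_mf_{\zeta_m}\},$$
where each $u_j$ is affine with coefficients in $[-1,1]$, $|w_i-p_i|\le\gamma$ and $\|\zeta_i-z_i\|\le\gamma$. Because (\ref{E:L}) is strict, we can fix $0<\gamma<\min_ip_i$ so that
\begin{equation}\label{E:own}
w_if_{\zeta_i}(x)>w_{i'}f_{\zeta_{i'}}(x)\quad\mbox{whenever }i'\ne i\mbox{ and }\|x-z_i\|\le\gamma.
\end{equation}
Let $\cG$ minimize the continuous function $J_\rho$ on this compact set. The set contains $\cB\cup\cZ$, so Lemma \ref{L:wall}(a) applies. The member $\tb_j$ must be $b_je^{u_j}$, because no other member has its parameter near $t_j\nu_j$. So the set also contains $\{\tb_1,\ldots,\tb_k\}\cup\cZ$, and Lemma \ref{L:wall}(b) applies.

The inner members are the $w_if_{\zeta_i}$. If $\delta\le\gamma$ then (\ref{E:own}) shows that the $i$th of them is chosen at $y_i$, so (\ref{E:close}) holds. Together with Lemma \ref{L:wall}(a), this puts $\cG$ in the interior of the compact set when $\delta$ is small. Hence $\cG$ is a local minimum of $J_\rho$. Lastly, $w_if_{\zeta_i}$ is the only maximum near $y_i$, and by (\ref{E:type}), $\tb_j$ is the only maximum near $\mu(t_j\nu_j)$. So $\cG$ gives the required locally optimal estimator.
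\end{proof}

Say that a configuration is \emph{attainable} by a class of estimators if, for every $\epsilon>0$, some prior has an estimator in that class which contains it to within $\epsilon$. One extra coordinate removes the need for both convex position and strictness.

\begin{corol}\label{C:iff}
Let $f$ be a family of normal type on $\R^d$ and let $f^+$ be its product with the $1$-dimensional normal family. Regard any configuration in $\R^d$ as lying in $\R^d\times\{0\}$. It is attainable by SMML estimators for $f^+$ if and only if it satisfies (\ref{E:M}), and by locally optimal estimators for $f^+$ if and only if it satisfies (\ref{E:L}).

If $f$ is the normal family and the configuration is in convex position then the same statements hold with $f$ in place of $f^+$.
\end{corol}

\begin{proof}
Necessity follows from Lemma \ref{L:necessary} by taking limits. For sufficiency, choose $c\in\R^d$ so that the numbers $\|z_i-c\|$ are distinct, and replace $z_i$ by $(z_i,t\|z_i-c\|^2)$ for small $t>0$. These points lie on a paraboloid, so they are in convex position. The family $f^+$ is of normal type, and its divergence is $K$ plus half the squared difference of the last coordinates. So the inequalities become strict and Theorem \ref{T:main} applies. For the last statement, replace $z_i$ by $(1+t)z_i$ instead.
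\end{proof}

\section{Sharp inequalities for a normal mean}
\label{S:sharp}

In this section the family is normal, so $\hmu_i=\htheta_i$. We begin with pairs of assertions. Let $H(p)=-p\log p-(1-p)\log(1-p)$.

\begin{corol}\label{C:pair}
For every $d\ge1$ and every prior, any two assertions of an SMML estimator for the normal family satisfy
\begin{equation}\label{E:pair}
\|\htheta_1-\htheta_2\|^2\ge\frac{2H(p)}{p(1-p)}\ge8\log2,\qquad\mbox{where }p=\frac{q_1}{q_1+q_2}.
\end{equation}
For every $d$ and $p$, the configuration with equality in the first inequality is attainable. In particular, the infimum of $\|\htheta_1-\htheta_2\|$ over all priors is $\sqrt{8\log2}\approx2.355$.

For locally optimal estimators this infimum is $0$. If $d\ge2$, they can have arbitrarily many assertions in an arbitrarily small ball.
\end{corol}

\begin{proof}
The first inequality is (\ref{E:M}) for two points. The second holds because
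$$\frac{H(p)}{p(1-p)}=\sum_{j\ge0}\frac{p^j+(1-p)^j}{j+1}$$
is convex and symmetric about $p=\frac12$. Two points are always in convex position, so Corollary \ref{C:iff} gives attainability. Equal weights always satisfy (\ref{E:L}), so the remaining statements follow by applying Corollary \ref{C:iff} to two nearby points or to many points on a small circle.
\end{proof}

The constant $\sqrt{8\log2}$ exceeds the lower bound of \cite[Corollary 7]{dowty} for every $v$. By Remark \ref{R:local}, no positive prior-free bound can be deduced from $\dot I_1=0$ and $\ddot I_1\ge0$, or from higher variations.

\begin{remark}
An equally weighted regular simplex with $m$ vertices and edge length $\Delta$ satisfies (\ref{E:M}) if and only if $\Delta^2\ge4m\log m/(m-1)$. This threshold increases with $m$, so the inequality for $m$ points does not follow from those for fewer points.
\end{remark}

Next, let $N(R)$ be the supremum of the number of assertions in a closed ball of radius $R$, over all dimensions, all priors and all SMML estimators for the normal family. By (\ref{E:intro}), at most $e^{R^2/2}$ assertions with equal coding probabilities fit in such a ball. Unequal probabilities allow more.

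\begin{theorem}\label{T:count}
As $R\to\infty$, $N(R)=(1+o(1))\,e^{-1}R^2e^{R^2/2}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take finitely many assertions in a ball of radius $R'\le R$, and put $l_i=\log q_i$. By (\ref{E:M}), $\sum_{i\in S}q_i\log(q_S/q_i)\le q_SR'^2/2$ for each subset $S$. For real $t$, take $S=\{i\mid l_i<t\}$. Since $x(a-\log x)\le e^{a-1}$ for $x>0$,
$$\sum_{i\in S}q_i(t-l_i)\le q_S\big(R'^2/2+t-\log q_S\big)\le e^{R'^2/2+t-1}.$$
That is, $\sum_i\kappa(t-l_i)\le e^{R'^2/2-1}$, where $\kappa$ is as in the proof of Lemma \ref{L:rigid}. Integrate this over $a\le t\le a+\Lambda+R$. We find that the number of $i$ with $a\le l_i\le a+\Lambda$ is at most
\begin{equation}\label{E:window}
\frac{(\Lambda+R)\,e^{R'^2/2-1}}{1-(1+R)e^{-R}}.
\end{equation}

Now take finitely many assertions in a ball of radius $R$, which we may centre at $0$, and suppose $l_1$ is the smallest of the $l_i$. By (\ref{E:L}),
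$$0\le l_i-l_1\le\tfrac12\|\htheta_i-\htheta_1\|^2\le R^2-\htheta_i\cdot\htheta_1\le2R^2.$$
By (\ref{E:window}) with $\Lambda=R^2+R^{3/2}$, at most $(1+o(1))R^2e^{R^2/2-1}$ of the assertions have $\htheta_i\cdot\htheta_1\ge-R^{3/2}$. The others lie within distance $\sqrt{R^2-R}$ of the point $-\sqrt R\,\htheta_1/\|\htheta_1\|$. By (\ref{E:window}) with $\Lambda=2R^2$, there are only $O(R^2e^{(R^2-R)/2})$ of them.

\emph{Lower bound.} Let $R$ be large, $\lambda=\exp(1-R^2/2+1/R)$ and $m=\lfloor(R^2-R)/\lambda\rfloor$. Let $z_1,\ldots,z_m\in\R^m$ be orthogonal vectors of length $R$, and let $p_i$ be proportional to $e^{-\lambda i}$. We will verify (\ref{E:M}).

Renormalize the weights of any subset and list them in decreasing order. Each tail sum is at most $(1-e^{-\lambda})^{-1}\le1+1/\lambda$ times its first term, so the mean rank is at most $1+1/\lambda$. A distribution on the positive integers with mean $a$ has entropy at most that of the geometric distribution, which is at most $1+\log a$. So every subset has entropy at most
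\begin{equation}\label{E:entropy}
1+\log(1+1/\lambda)\le\frac{R^2}2-\frac1{2R}.
\end{equation}

Fix $S$ and put $u_i=p_i/p_S$ for $i\in S$. By orthogonality,
$$\frac{\sigma_z(S)}{p_S}=\sum_{i\in S}u_i\left(\frac{R^2}2(1-u_i)-\log\frac1{u_i}\right).$$
Call $i$ heavy if $u_i\ge R^{-3}$ and light otherwise, and let $t$ be the sum of the heavy $u_i$. By convexity,
\begin{equation}\label{E:chord}
\log(1/u)\le4(1-u)\log R\qquad\mbox{for }R^{-3}\le u\le1.
\end{equation}
Since $1-u_i\ge1-t$ for heavy $i$, the heavy terms sum to at least $t(1-t)(R^2/2-4\log R)$. We are done if $t=1$. Otherwise, let $Q$ be the average of $\log(1/u_i)$ over the light indices, with weights $u_i/(1-t)$. The light terms sum to at least $(1-t)(R^2/2-1/(2R)-Q)$, so it is enough to show that
\begin{equation}\label{E:need}
Q\le\frac{R^2}2-\frac1{2R}+t\left(\frac{R^2}2-4\log R\right).
\end{equation}
Now $Q$ is the entropy of the light subset plus $\log(1/(1-t))$. So if $1-t\ge R^{-3}$ then (\ref{E:need}) follows from (\ref{E:entropy}) and (\ref{E:chord}). If $1-t<R^{-3}$ then some index is heavy, so $Q\le m\lambda+3\log R\le R^2-R+3\log R$. The right-hand side of (\ref{E:need}) is then at least $R^2-4\log R-1$, so (\ref{E:need}) again holds.

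The points $z_i$ are in convex position, so Corollary \ref{C:iff} gives $N(R+\epsilon)\ge m$ for all $\epsilon>0$. Since $m=(1+o(1))R^2e^{R^2/2-1}$, applying this with $R-R^{-2}$ in place of $R$ completes the proof.
\end{proof}

In statistical terms, the largest number of assertions whose log-likelihood for a single data point is within $t$ of the maximum is asymptotic to $2te^{t-1}$.

\section{Fixing the dimension or the prior}
\label{S:limits}

We now show that the extra coordinate in Corollary \ref{C:iff} cannot be removed in general.

\begin{lemma}\label{L:line}
Let $\Delta=\sqrt{8\log2}$. The points $-\Delta,0,\Delta$ with equal weights satisfy (\ref{E:M}), but they are not attainable by SMML estimators for the $1$-dimensional normal family.
\end{lemma}

\begin{proof}
The pairs satisfy (\ref{E:pair}), and the triple satisfies (\ref{E:M}) because $\Delta^2/3>\log3$. Suppose that a sequence of SMML estimators contains this configuration to within $\epsilon\to0$. By (\ref{E:pair}), the three assertions are eventually consecutive. Since $\htheta_i\in V_i$, the middle region $U_2$ is then an interval whose ends tend to $\pm\Delta/2$.

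The function $r(x)e^{x^2/2}$ is a mixture of exponentials, so it is convex. Hence the two outer tenths of $U_2$ carry at least a fifth of its integral over $U_2$. So one of them, say the right-hand one $E$, has probability at least $cq_2$ for a constant $c>0$.

Merge $U_1$ and $U_2$ as in Lemma \ref{L:necessary}. This changes $I_1$ by $o(q_2)$, and it gives an assertion $-\Delta/2+o(1)$ with coding probability $(2+o(1))q_2$. Then move $E$ to $U_3$. Each $x\in E$ is at least $2\Delta/5-o(1)$, so its code-length falls by
$$\tfrac12(x+\Delta/2)^2-\tfrac12(x-\Delta)^2-\log2+o(1)=\tfrac12\Delta(3x-\Delta)+o(1)\ge\Delta^2/10-o(1).$$
The two steps together reduce $I_1$, which is a contradiction.
\end{proof}

\begin{remark}
More can also be true for a fixed prior. In the idealized flat-prior setting of \cite[Corollary 7]{dowty}, a lattice tiling whose cell has volume $V$ and covariance $\Sigma$ has code-length $\frac12\mathrm{tr}\,\Sigma-\log V$ plus a constant. Optimality under linear maps forces $\Sigma=I$, by the argument of Zamir and Feder \cite{zamir}. Slice the Voronoi cell parallel to its face with a neighbour at distance $\Delta$. The areas of the slices form an even, log-concave function on $[-\Delta/2,\Delta/2]$. So the variance in this direction is at most $\Delta^2/12$, and no slice is smaller than the face. Hence $\sqrt{12}\le\Delta\le v$, with equality throughout when $d=1$.
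\end{remark}

\section{Summary}
\label{S:summary}

We asked which finite sets of assertions and relative coding probabilities occur in SMML estimators as the prior varies. For a family of normal type with one extra normal coordinate, the attainable configurations are exactly those which satisfy the merging inequalities. For local minima of $I_1$, the only constraint is (\ref{E:L}), which already follows from the first-order conditions. For a normal mean, this gave the sharp prior-free separation $\sqrt{8\log2}$ and the sharp dimension-free count $(1+o(1))e^{-1}R^2e^{R^2/2}$, and it showed that small deformations of the partition give neither. We have not described the attainable configurations in a fixed dimension when the points are not in convex position, where Lemma \ref{L:line} shows that further constraints exist.

\appendix
\section{Proof of the technical lemma}
\label{S:proofs}

Put $\beta_j(x)=e^{\tau\|x\|^2/2}b_j(x)$ and $\beta=\sum_j\beta_j$, so that $\rho=s+\beta$. The parameters $t_j\nu_j$ have norms and mutual distances of exact order $L$, and so do the means $a_j=\mu(t_j\nu_j)$. By (\ref{E:type}), for large $L$,
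\begin{equation}\label{E:beta}
A^{-1}Be^{-A\|x-a_j\|^2}\le b_j(x)\le\beta_j(x)\le2ABe^{-\|x-a_j\|^2/(2A)}.
\end{equation}
In particular, $T=\int\rho\,dx$ satisfies $kB\le T=O(B)$.

\begin{proof}[Proof of Lemma \ref{L:wall}(a)]
Partition $\R^d$ into measurable sets $U_g$ so that $G=g$ on $U_g$. Define
$$\cE(\cG)=J_\rho(\cG)+\int(\rho\log\rho-\rho)\,dx=\sum_g\int D(\rho1_{U_g},g)\,dx,$$
where $D(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

We first show that $\cE(\cB\cup\cZ)/B$ is negligible. Let $\beta_*=\max_j\beta_j$. Since $T\ge kB$,
$$\cE(\cB\cup\cZ)\le W(\cZ)+\frac\tau2\int\|x\|^2\rho\,dx+\int\rho\log\frac\rho{\beta_*}\,dx,$$
and the first two terms are $O(L^2)$. Using $\log u\le u-1$ and $\beta\le k\beta_*$,
\begin{align*}
\rho\log\frac\rho{\beta_*}&=\beta\log\frac\rho\beta+\beta\log\frac\beta{\beta_*}+s\log\frac\rho{\beta_*}\\
&\le s+k\sum_{j\ne j'}\sqrt{\beta_j\beta_{j'}}+s\log\left(k+\frac s{\beta_1}\right).
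\end{align*}
By (\ref{E:beta}), the integral of the middle term is a negligible multiple of $B$ and the integrals of the others are $O(L^2)$.

By hypothesis, $\cE(\cG)\le\cE(\cB\cup\cZ)$. So there is a negligible $\eta>0$, independent of $\cG$, with
\begin{equation}\label{E:hellinger}
\sum_g\int\left(\sqrt{\rho1_{U_g}}-\sqrt g\right)^2dx\le\frac{\eta^2B}2.
\end{equation}
For any measurable set $E$, the triangle inequality in $L^2(E\times\cG)$ then gives
$$\left|\Big(\int_E\rho\,dx\Big)^{1/2}-\Big(\sum_g\int_Eg\,dx\Big)^{1/2}\right|\le\eta\sqrt B.$$
Taking $E=\R^d$ shows that $W(\cG)=O(B)$. Next take $E$ to be the ball of radius $\sqrt L$ about $a_j$. Then $\int_E\rho\,dx\ge(1-o(1))B$, so $\sum_g\int_Eg\,dx\ge(1-o(1))B$. By (\ref{E:type}), the members with $\|\mu(\theta_g)-a_j\|>2\sqrt L$ contribute only $o(B)$ to this sum. So the other members have total weight at least $B/2$. By (\ref{E:hellinger}), one of them, say $g$, satisfies
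$$\int\left(\sqrt{\rho1_{U_g}}-\sqrt g\right)^2dx\le\eta^2w_g.$$
We take $\tb_j=g$. These members are distinct because the $a_j$ are far apart.

Let $X\sim f(\cdot|\theta_g)$. By Markov's inequality, with probability at least $3/4$ we have $X\in U_g$ and $|\sqrt{\rho(X)/g(X)}-1|\le2\eta$. With probability at least $3/4$ we also have $\|X-a_j\|\le3\sqrt L$, and on this ball $\rho/b_j-1$ is uniformly negligible by (\ref{E:beta}). So with probability at least $1/2$, the affine function $u=\log(g/b_j)$ is negligible at $X$. The density of $u(X)$ is at most $A'/\|\nabla u\|$, so $\nabla u$ is negligible. Since $u$ is negligible at some point of norm $O(L)$, its constant term is negligible too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:wall}(b)]
Let $\tb=\max_j\tb_j$. Let $\cG'$ consist of the other members of $\cG$, with total weight $W'$ and maximum $G'$ (both $0$ if $\cG'$ is empty). All inner members belong to $\cG'$. Subtract
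$$W(\{\tb_1,\ldots,\tb_k\})-\int_{\R^d\setminus P}s\log\tb\,dx-\int\beta\log\tb\,dx$$
from both sides of the hypothesis. The right-hand side becomes at most $J_{s1_P}(\cZ)$. Since $\log G=\log\tb+\log_+(G'/\tb)$, we obtain
\begin{equation}\label{E:reduced}
W'-\int_Ps\log G\,dx-\int_{\R^d\setminus P}s\log_+\frac{G'}{\tb}\,dx-\int\beta\log_+\frac{G'}{\tb}\,dx\le J_{s1_P}(\cZ).
\end{equation}

Consider the last integral on the left. We have $G'\le AW(\cG)=O(B)$. So part (a) and (\ref{E:beta}) give $\log_+(G'/\tb)=O(\|x\|^2)$ on $\|x\|>L^2$, and this set contributes $o(1)$ by (\ref{E:beta}). On $\|x\|\le L^2$, part (a) gives $\beta_j\le(1+o(1))\tb_j$. Hence
$$\int\beta\log_+\frac{G'}{\tb}\,dx\le(1+o(1))\sum_{g\in\cG'}\sum_{j=1}^k\int\tb_j\log_+\frac g{\tb_j}\,dx+o(1).$$
For some constant $c>0$, each $\theta_g$ is within $cL$ of the parameter of at most one $\tb_j$, and of none if $g$ is inner. So by Lemma \ref{L:rigid}, the sum over $j$ is at most $w_g(1/e+O(1/L))$, and it is $O(w_g/L)$ if $g$ is inner. Since $G'\le AW'$, (\ref{E:reduced}) now gives
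\begin{equation}\label{E:reduced2}
(1-o(1))W_0+\frac{W'-W_0}2-\int_Ps\log G\,dx-\int_{\R^d\setminus P}s\log_+\frac{AW'}{\tb}\,dx\le J_{s1_P}(\cZ)+o(1).
\end{equation}

By part (a) and (\ref{E:walls}),
$$\tb_j(x)=h(x)\exp\big(t_j\ell_j(x)+o(1)(1+\|x\|)\big).$$
So $\tb\le2\max_Ph$ on $P$, and $\tb\to0$ uniformly on compact subsets of the interior of $P$. At each point outside $P$ some $\ell_j$ is positive. So there $\tb\to\infty$, and $-\log\tb=O(1+\|x\|^2)$ from above by (\ref{E:type}) with $\theta=0$.

It follows that both integrals in (\ref{E:reduced2}) are at most a constant times $1+\log_+W'$. The terms before them add up to at least $W'/2$, so $W'=O(1)$. By dominated convergence, the integral over $\R^d\setminus P$ therefore tends to $0$, and (\ref{E:wall}) follows. Finally, a member of $\cG'$ which is not inner has bounded weight and has $\|\mu(\theta_g)\|$ at least a constant times $\sqrt L$. By (\ref{E:type}), these members tend to $0$ uniformly on $P$.
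\end{proof}

\end{document}
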